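# Oblivious Transfer over Erasure Multiple-Access Channels with Malicious and Colluding Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study string oblivious transfer from $K$ senders to one receiver over a channel that acts as a multiple-access channel $W$ with probability $p$ and erases otherwise. Let $\mathcal C(W)$ be the capacity region of $W$. For two binary senders, symmetric $W$ and $p<1/2$, Aghaee, Akhbari and Deppe obtained the region $p\,\mathcal C(W)$ for honest-but-curious parties, and half of its sum rate against a malicious receiver.

We achieve all of $p\,\mathcal C(W)$ for every $K$, every $W$ and $p\le 1/2$, with statistical security with abort against a malicious receiver or any set of malicious senders. For symmetric $W$ this is the capacity region, even if the receiver colludes with senders. Here, as in the earlier work, each choice bit is hidden individually.

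If the whole choice vector must be hidden from the pooled senders, we achieve $\theta\,\mathcal C(W)$ for every $p$. The explicit factor $\theta$ equals $p$ for $p\le 2^{-K}$ and is always at least $p(1-p)$. No larger factor works for all $W$, even with honest-but-curious parties.

**Index Terms.** Oblivious transfer, multiple-access channel, malicious adversaries, collusion, Plotkin bound.

## I. Introduction

In oblivious transfer (OT), Alice holds two strings and Bob obtains the one he chooses. Alice must not learn his choice, and Bob must not learn the other string. OT suffices for general secure computation [2], and a noisy channel provides it with unconditional security [3]. The best number of transferred bits per channel use is the OT capacity [4], [5].

Aghaee, Akhbari and Deppe [1] studied two senders who share a multiple-access channel (MAC) to Bob. Their capacity theorem concerns a channel that applies a symmetric binary-input MAC $W$ with probability $p<1/2$ and erases otherwise. For honest-but-curious parties they obtain $p\,\mathcal C(W)$. Against a malicious Bob they achieve half of the sum rate. They leave open the capacity with a malicious Bob, the effect of collusion, and the case of cheating senders. They suggest that no positive rate may be possible when both senders cheat.

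We address these questions for any number $K$ of senders.

1. **Malicious behavior costs no rate for symmetric $W$ and $p\le1/2$.** Under the choice-privacy criterion of [1], the capacity region is $p\,\mathcal C(W)$ against every malicious coalition. For arbitrary $W$, the same region is achievable against Bob alone and against any set of senders.

2. **Hiding the choices jointly has a cost, and we find its worst-case value.** The criterion of [1] lets the senders learn whether two choices are equal. When they may learn nothing, we achieve $\theta_{2^K}(p)\,\mathcal C(W)$, with $\theta_N$ defined in (4). For every $K$ and $p$, this is the largest factor valid for all $W$. For two senders and $p\le 1/2$ it is at least $2p/3$, so it still exceeds the sum-rate factor $p/2$ of [1].

3. **For noiseless $W$ the bounds with joint privacy nearly meet.** They give the sum capacity within four bits for every $K$ and alphabet size, and the two-sender region within one bit per sender. These gaps are small for large alphabets, and the first is also small for large $K$. For two binary senders, a separate bound shows a strict loss when $2/5<p<2/3$.

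Section II lists the tools, Section III discusses earlier work, and Section IV defines the model. Section V contains the results and the protocol. Sections VI and VII give examples and open questions. The longer proofs are in the appendices.

## II. Preliminaries

Alphabets are finite and logarithms are binary. We write $[K]=\{1,\dots,K\}$, $X_S=(X_i)_{i\in S}$ and $X_{-i}=X_{[K]\setminus\{i\}}$. The restriction of a tuple $X$ to positions $G$ is $X|_G$. The binary entropy function is $h$, the Euclidean norm is $\|\cdot\|$, and $p_*=\min\{p,1-p\}$. Closeness of distributions refers to total variation.

We use the inequalities of Fano, Pinsker and Hoeffding–Azuma freely. We also use continuity of conditional entropy: if $A$ has $O(n)$ bits, an $o(1)$ change in the law of $(A,B)$ changes $H(A|B)$ by $o(n)$.

**Lemma 1** (Slepian–Wolf coding [6]). *For an i.i.d. source $(X_1,\dots,X_K,Y)$, suppose that $\sum_{i\in S}s_i>H(X_S|X_{S^c},Y)$ for all nonempty $S$. Then there are separate encoders of rates $s_i$ from whose outputs a decoder with $Y^\ell$ recovers all $X_i^\ell$, with error $e^{-\Omega(\ell)}$.*

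We call the encoder outputs *syndromes*.

**Lemma 2** (privacy amplification). *Let $X=(X_1,\dots,X_\ell)$ have independent coordinates with $\sum_tH(X_t)\ge \ell H$. Let $T$ be jointly distributed with $X$ and take at most $2^b$ values. Let $\kappa$ be an independent two-universal hash function with $k$ output bits. If $k+b\le\ell(H-\eta)$ with $\eta>0$, then $\kappa(X)$ is $e^{-\Omega(\ell)}$-close to uniform and independent of $(\kappa,T)$. The exponent depends only on $\eta$ and the alphabet.*

*Proof.* The variables $-\log P_{X_t}(X_t)$ are independent and nonnegative, with uniformly bounded second moments. Their sum is therefore below $\ell(H-\eta/2)$ with probability $e^{-\Omega(\ell)}$. Remove this event and apply the leftover hash lemma with $b$ bits of side information [7]. ∎

## III. Related Works and Known Results

### A. One sender

Ahlswede and Csiszár [5] found the honest-but-curious OT capacity of generalized erasure channels with $p\le1/2$. Pinto, Dowsley, Morozov and Nascimento [8] attained it against malicious parties, using interactive hashing as in [9]. Dowsley and Nascimento [10] attained the rate of [5] for $p>1/2$. The rates of Theorem 1 for $K=1$ are thus known.

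### B. Several senders

The network results in [11]–[14] assume honest-but-curious parties. Chou [11] treats the noiseless adder MAC with senders who do not pool their views. Shekofteh and Chou [12] allow colluding servers, from which one file in total is retrieved. Broadcast channels and non-signaling resources are studied in [13], [14].

The closest result is [1]. Its region for a malicious Bob includes the constraint
$$R_1+R_2<\tfrac12\max_{P_{X_1}P_{X_2}} I(X_1,X_2;Y),$$
where $Y$ is the output after erasure. Its impossibility statements concern perfect security, whereas we use statistical security. Its outer bound is stated for independent inputs. Bob's public messages can correlate the senders, so we prove the converses we need directly.

Several senders raise three difficulties that one sender does not.

- A sender may be unable to test Bob alone, because the output may be independent of her input.
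- A sender can disturb the decoding of another sender's string in a way that depends on Bob's choices.
- The erasures are common. In the protocol of [1], the two sets on which Bob decodes nearly coincide, so the two transcripts together reveal at least the XOR of his choices.

### C. Techniques used

Sorting positions into erased and received sets comes from [3], [5]. We combine it with cut-and-choose on commitments [15], the Bennett–Rudich equality test (see [16]), Beaver's derandomization [17], and an outer secret-sharing code in the style of [18]. The test of Bob's knowledge uses Brier's quadratic score.

Our inner code solves an erasure version of Khisti's compound private broadcast problem [19]; see also [20]. It uses exterior algebra, which has also been applied to storage codes [21]. The converses use Plotkin's double counting [22], a change of measure as in [23], and an auxiliary variable in the spirit of [24].

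## IV. System Model

Let $W(y|x_1,\dots,x_K)$ be a MAC and let $0<p<1$. The memoryless channel $W_p$ draws $\tilde Y\sim W(\cdot|X)$. Independently of $(X,\tilde Y)$, it delivers $Y=\tilde Y$ with probability $p$ and a new symbol $e$ otherwise.

The region $\mathcal C(W)$ is the closure of the set of $R\ge0$ satisfying
$$\sum_{i\in S}R_i\le I(X_S;\tilde Y|X_{S^c},Q)\qquad\text{for all }S\subseteq[K],$$
for some inputs that are independent given a time-sharing variable $Q$.

**Definition 1.** $W$ is *symmetric* if each input alphabet is an abelian group and, for every input tuple $g$, some permutation $\pi_g$ of the outputs satisfies $W(\pi_g(y)|x+g)=W(y|x)$ for all $x,y$. It is *homogeneous* if, for each $i$, the single-user channels obtained by fixing $x_{-i}$ agree up to permutations of the outputs.

Symmetric channels are homogeneous, and so is the integer adder MAC. We read the symmetry condition of [1] as symmetry under $\mathbb Z_2^2$. Our achievability result against a malicious Bob holds for every $W$ and does not depend on this reading.

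Alice-$i$ holds strings $M_{i0},M_{i1}$ of $k_i$ bits. Bob holds $Z=(Z_1,\dots,Z_K)\in\{0,1\}^K$. The parties have private randomness and use $W_p$ a total of $n$ times. Before, between and after these uses they may talk over an authenticated public broadcast channel. The transcript is $\mathbf C$. The final views, which include $\mathbf C$, are $U_i$ for Alice-$i$ and $V$ for Bob. Put $U=(U_1,\dots,U_K)$.

**Definition 2** (honest-but-curious parties). For independent uniform inputs we require
$$\Pr[\hat M_i\ne M_{iZ_i}\text{ for some }i]\to0,\tag{1}$$
$$I\big((M_{i\bar Z_i})_{i\in[K]};V\big)\to0,\tag{2}$$
and one of the following:
$$\text{individual privacy:}\quad I(Z_i;U_i)\to0\ \text{ for each }i,\tag{3a}$$
$$\text{joint privacy:}\quad I(Z;U)\to0.\tag{3b}$$

Conditions (1), (2) and (3a) are those of [1].

**Definition 3** (malicious parties). An unbounded adversary controls a fixed coalition. It may deviate arbitrarily, including in its channel inputs.

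In the ideal model, a trusted party receives all inputs and gives Bob the chosen strings. A simulator acts for the coalition and may make an honest Bob abort. Senders have no output. Under individual privacy, the simulator is also told the differences $Z_i\oplus Z_1$ of an honest Bob. Under joint privacy it is told nothing about his choices.

A protocol is *secure against the coalition* if every adversary has a simulator with the following property. The pair consisting of the adversary's view and the honest Bob's output has $o(1)$-close laws in the two models, uniformly over adversaries and inputs.

For $\star\in\{\mathrm{ind},\mathrm{jnt}\}$, let $\mathcal C^{\rm hbc}_\star$ be the closure of the set of rates $R_i=\lim k_i/n$ achievable under Definition 2. The region $\mathcal C^{\rm mal}_\star$ additionally requires security against Bob alone and against every set of senders. The region $\mathcal C^{\rm all}_\star$ also requires security against Bob together with any set of senders. Hence
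$$\mathcal C^{\rm all}_\star\subseteq\mathcal C^{\rm mal}_\star\subseteq\mathcal C^{\rm hbc}_\star.$$

## V. Main Results and Proofs

### A. Rates and capacities

For $N\ge2$, let $\theta_N$ be the piecewise linear function on $[0,1]$ with nodes
$$\theta_N\Big(\frac wN\Big)=\frac{w(N-w)}{N(N-1)},\qquad w=0,\dots,N.\tag{4}$$
It is concave, and $\theta_N(p)=p$ exactly when $p\le1/N$. Jensen's inequality with a binomial $w$ gives $\theta_N(p)\ge p(1-p)$. The first two cases we need are
$$\theta_2(p)=p_*,\qquad \theta_4(p)=\min\Big\{p_*,\frac{1+2p_*}{6}\Big\}.$$

**Theorem 1** (achievability). *For every $K$, every $W$ and $0<p<1$,*
$$p_*\,\mathcal C(W)\subseteq\mathcal C^{\rm mal}_{\rm ind},\qquad \theta_{2^K}(p)\,\mathcal C(W)\subseteq\mathcal C^{\rm mal}_{\rm jnt}.$$
*If $W$ is homogeneous, both inclusions hold with $\mathcal C^{\rm all}$ in place of $\mathcal C^{\rm mal}$.*

*Proof.* In Section V-B.

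**Theorem 2** (capacity). *Let $W$ be symmetric. If $p\le1/2$, then*
$$\mathcal C^{\rm all}_{\rm ind}=\mathcal C^{\rm mal}_{\rm ind}=\mathcal C^{\rm hbc}_{\rm ind}=p\,\mathcal C(W).$$
*If $p\le2^{-K}$, the three regions with joint privacy also equal $p\,\mathcal C(W)$.*

*For arbitrary $W$, the statements about $\mathcal C^{\rm mal}$ and $\mathcal C^{\rm hbc}$ hold among protocols in which Bob sends nothing before the last channel use.*

*Proof.* In Appendix C.

For the next theorem, define the polygon
$$\mathcal P(p)=\{r\in[0,p_*]^2:\ 2r_1+r_2\le3\theta_4(p),\ \ r_1+2r_2\le3\theta_4(p)\}.$$

**Theorem 3** (the cost of joint privacy). *Let $W$ be the identity channel on $\mathbb Z_q^K$ and let $0<p<1$.*

*(a) The three regions with individual privacy equal $[0,p_*\log q]^K$.*

*(b) The maximal sum rate in each of the three regions with joint privacy lies between $K\theta_{2^K}(p)\log q$ and $K\theta_{2^K}(p)\log q+4h(p)$.*

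*(c) For $K=2$,*
$$(\log q)\mathcal P(p)\subseteq\mathcal C^{\rm all}_{\rm jnt}\subseteq\mathcal C^{\rm hbc}_{\rm jnt}\subseteq(\log q)\mathcal P(p)+[0,h(p)]^2.$$

*(d) For $K=2$, every point of $\mathcal C^{\rm hbc}_{\rm jnt}$ satisfies $R_1+R_2\le(1-p/2)\log q$.*

*Proof.* In Appendix D.

By (a), and by (b) with $q\to\infty$, neither factor in Theorem 1 can be increased for any $K$ or $p$. The thresholds $1/2$ and $2^{-K}$ in Theorem 2 are therefore sharp for the class of symmetric channels. By (a) and (d), joint privacy strictly lowers the two-sender sum capacity for every $q\ge2$ when $2/5<p<2/3$.

### B. Codes for a common erasure pattern

Let $\mathcal Z=\mathbb F_2^L$ and $N=2^L$. For joint privacy take $L=K$, and let $z[i]$ be the $i$th bit of $z$. For individual privacy take $L=1$, and let $z[i]=z$ for every $i$.

**Definition 4.** A *design* with parameters $(m,a;r_1,\dots,r_K)$ consists of:

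- sets $\Gamma(z)\subseteq[m]$ of size $a$, one for each $z\in\mathcal Z$;
- for each $i$ and each finite field $F$ of characteristic two, a randomized encoder $E_i:F^{r_i}\times F^{r_i}\to F^m$.

For every $z$, the restriction $E_i(\mu_0,\mu_1)|_{\Gamma(z)}$ must determine $\mu_{z[i]}$, and its law must not depend on the other argument. The *profile* of the design is $(a/m;r_1/m,\dots,r_K/m)$. The design is *separating* if the sets $\Gamma(z)$ are distinct.

All senders use the same sets $\Gamma(z)$, because their symbols are erased together.

**Lemma 3.** *For $0\le w\le N$ there is a design with $a/m=w/N$ and $r_i/m=\theta_N(w/N)$ for all $i$. It is separating if $0<w<N$.*

*Proof.* In Appendix A.

**Proposition 1.** *Let $(p;\theta^{(1)},\dots,\theta^{(K)})$ be a convex combination, with positive weights, of the profiles of finitely many designs, at least one of them separating. Then for every $R\in\mathcal C(W)$ the rate vector $(\theta^{(i)}R_i)_{i\in[K]}$ lies in $\mathcal C^{\rm mal}_\star$, where $\star$ is the privacy notion for which $L$ was chosen. If $W$ is homogeneous, it lies in $\mathcal C^{\rm all}_\star$.*

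*Proof.* The protocol follows, and Appendix B analyzes it.

*Proof of Theorem 1.* Apply Proposition 1 to the designs of Lemma 3 with $w=\lfloor Np\rfloor$ and $w=\lceil Np\rceil$. At least one is separating, because $0<p<1$ and $N\ge2$. ∎

### C. The protocol

**Parameters.** Call Alice-$i$ *active* if $\theta^{(i)}R_i>0$. For the other senders set $R_i=0$; their keys, pads and strings below are empty.

By closure, we may assume that $R$ satisfies the constraints of $\mathcal C(W)$ with $Q$ uniform on $s$ values. Position $t$ uses the product distribution indexed by $t\bmod s$, whose $i$th factor we call $P_{i,t}$. Put $H_i=H(X_i|Q)$.

Let $\rho_{i,t}(\cdot|x_{-i},y)$ be the distribution proportional to $P_{i,t}(\cdot)W_p(y|\cdot,x_{-i})$. If this product vanishes identically, use $P_{i,t}$. Define
$$D_{i,t}=\|\rho_{i,t}(\cdot|X_{-i,t},Y_t)-P_{i,t}\|^2\in[0,2].$$
It measures what all other parties together know about $X_{i,t}$, and it is zero at erasures. Let $\bar D_i$ be its mean at unerased positions with honest inputs, averaged over a period. For an active sender, $I(X_i;\tilde Y|X_{-i},Q)>0$ and hence $\bar D_i>0$.

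Fix a small $\eta>0$ with $9\eta/p_*<\bar D_i$ for all active $i$. Choose a separating design with
$$|a-pm|\le\eta,\qquad |r_i/m-\theta^{(i)}|\le\eta.\tag{5}$$
To obtain one, note that concatenating designs adds their parameters, so the given designs may be assumed to have equal length. By Dirichlet's simultaneous approximation theorem, some positive integer multiple of the weight vector is arbitrarily close to a vector of positive integers. Concatenate the designs with these multiplicities.

Put $\delta=\eta/m$. The constant $\gamma=\gamma(\eta)$ is specified in Appendix B and tends to zero with $\eta$.

**Blocks.** Let $\ell$ be a multiple of $s$. A *block of width $\ell$* consists of $\lambda$ consecutive channel uses, where $\lambda$ is the least multiple of $s$ that is at least $\ell(m+2\eta/p_*)$.

To *load* a value $c\in\mathcal Z$, Bob announces $m$ disjoint *cells* in the block. Each cell has $\ell/s$ positions from each residue class modulo $s$. He chooses them uniformly, subject to the cells indexed by $\Gamma(c)$ being entirely unerased and the others entirely erased. He aborts if this is impossible.

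To *open* the block to Alice-$i$, Bob announces $c$ and his outputs on the cells in $\Gamma(c)$. The other senders announce their inputs on those cells. Let $\hat\rho_t$ be $\rho_{i,t}$ evaluated at the announced symbols, and let $\mathbf 1_x$ be the point mass at $x$. Alice-$i$ accepts if each of these cells satisfies
$$\sum_{t\in\text{cell}}\Big(\|\mathbf 1_{X_{i,t}}-P_{i,t}\|^2-\|\mathbf 1_{X_{i,t}}-\hat\rho_t\|^2\Big)\ge\ell(\bar D_i-\delta).\tag{6}$$

**Groups.** Let $\nu\to\infty$. There are $\nu^3$ groups. Each has one *main block* of width $s\nu^5$ and $2K\nu$ *auxiliary blocks* of width $s\nu$. The auxiliary blocks are indexed by $(j,\epsilon)$, with $j\in[K]\times[\nu]$ and $\epsilon\in\{0,1\}$. Thus $n=\Theta(\nu^8)$. We call a quantity *negligible* if it is $e^{-\Omega(\nu)}$.

**Outer code.** Let $F_i$ be the binary field with $\log|F_i|=\lfloor s\nu^5(R_i-\gamma)\rfloor$, and regard $F_i^{r_i}$ as a field. Put $B=\nu^3-2K\nu^2$ and $\tau_0=\lfloor\eta\nu^3\rfloor$.

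A string is encoded by evaluating a polynomial over $F_i^{r_i}$ of degree less than $B-3\tau_0$ at $B$ distinct nonzero points. The lowest $\nu^2$ coefficients are random, and the others hold the string. The minimum distance exceeds $3\tau_0$, and any $\nu^2$ symbols are independent of the string. For $\tau\le\tau_0$, the decoder $\mathrm{Dec}_\tau$ returns the string of the codeword within distance $\tau$, or the zero string if there is none.

**Protocol 1.** A failed check or a malformed message causes a public abort.

1. *Transmission.* Alice-$i$ sends independent symbols $X_{i,t}\sim P_{i,t}$.

2. *Loading.* For each group $b$, Bob draws independent uniform $c_b,u_{b,j,0}\in\mathcal Z$ and sets $u_{b,j,1}=u_{b,j,0}+c_b$. He loads $c_b$ into the main block and $u_{b,j,\epsilon}$ into the auxiliary block $(j,\epsilon)$.

3. *The senders test Bob.* For $i=1,\dots,K$ in turn, Alice-$i$ selects $\nu^2$ remaining groups at random. Bob opens all their blocks to her, and she checks that $u_{b,j,0}+u_{b,j,1}=c_b$ for all $j$. These groups are discarded.

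4. *Transfer of random pads.* In each remaining main block $b$:
   - For each cell, Alice-$i$ publishes a syndrome of her inputs, of rate $H_i-R_i+\eta$, and a fresh two-universal hash function into $F_i$. The hash of her inputs is the *key* of the cell.
   - She draws uniform pads $\mu_{i,b,0},\mu_{i,b,1}\in F_i^{r_i}$ and publishes $E_i(\mu_{i,b,0},\mu_{i,b,1})$ plus the vector of her $m$ keys.
   - Bob decodes all inputs in the cells of $\Gamma(c_b)$ and computes an estimate $\hat\mu_{i,b}$ of $\mu_{i,b,c_b[i]}$. If decoding fails, he silently uses a default value.

5. *Bob tests the senders.* For $i=1,\dots,K$ in turn, Bob selects $\nu^2$ remaining groups at random. Alice-$i$ announces both of her pads in each. Bob checks that $\hat\mu_{i,b}$ equals the announced pad with index $c_b[i]$. These groups are discarded, and $B$ groups survive.

6. *Alignment.* If $L=K$, let $Z^*=Z$. If $L=1$, let $Z^*=Z_1$; Bob announces each $Z_i+Z_1$, and Alice-$i$ swaps her strings if this bit is $1$.
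   - Bob draws independent uniform $\zeta_{j,0}\in\mathcal Z$ and sets $\zeta_{j,1}=\zeta_{j,0}+Z^*$.
   - For each surviving $b$ he announces $d_b=c_b+Z^*$ and all $d_{b,j,0}=u_{b,j,0}+\zeta_{j,0}$. Everyone sets $d_{b,j,1}=d_{b,j,0}+d_b$.
   - For each $j\in\{i\}\times[\nu]$, Alice-$i$ announces a random bit $\epsilon_j$. Bob opens block $(j,\epsilon_j)$ of every surviving group to her. She checks that $u_{b,j,\epsilon_j}+d_{b,j,\epsilon_j}$ does not depend on $b$.

7. *Transfer of the strings.* For $v=0,1$, Alice-$i$ encodes $M_{iv}$ as $(f_{i,v,b})_b$ and publishes
$$g_{i,v,b}=f_{i,v,b}+\mu_{i,b,v+d_b[i]}.$$
Bob draws $\tau$ uniformly from $\{2\nu^2,\dots,\tau_0\}$ and outputs
$$\hat M_i=\mathrm{Dec}_\tau\big((g_{i,Z^*[i],b}+\hat\mu_{i,b})_b\big).$$

**Remark 1** (slight unfairness). In [1], a malicious Bob may also have an advantage in a small fraction of positions. Suppose that the senders are honest and that, during Step 1, Bob learns the inputs at $\varepsilon n$ positions of his choice. Let Alice-1 then announce a random permutation of each residue class before the blocks are formed.

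Up to negligible probability, a block contains at most $2\varepsilon\lambda$ leaked positions. Take point masses as the posteriors there. This adds at most $4\varepsilon\lambda$ to the left side of (7) below, and (7) still holds if $\varepsilon$ is small in terms of $\eta$ and $m$. The proof against Bob is otherwise unchanged, so the rate loss vanishes with $\varepsilon$.

## VI. Examples

### A. Two bits erased together

Let $W$ be the identity on $\mathbb Z_2^2$ and let $p=0.4$, as in [1, Sec. VI-B]. That paper achieves $(0.2,0.2)$ against a malicious Bob. By Theorem 2, the capacity region is $[0,0.4]^2$ against every coalition. With joint privacy, $(0.3,0.3)$ and $(0.4,0.1)$ are achievable against every coalition.

At $p=1/2$, the sum capacity is $1$ with individual privacy. With joint privacy it lies in $[2/3,3/4]$.

### B. The noisy binary adder channel

Let $\tilde Y=X_1+X_2$ over the integers and let $p\le1/2$. This channel is homogeneous. With individual privacy, the region
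$$R_1\le p,\qquad R_2\le p,\qquad R_1+R_2\le 3p/2$$
is therefore achievable against every coalition. This is the region given in [1] for honest-but-curious parties. The malicious-receiver theorem there reaches sum rate $3p/4$.

### C. Many senders

Let $W$ be the identity on $\mathbb Z_2^K$. By Theorem 3(b) and $|\theta_N(p)-p(1-p)|=O(1/N)$, the sum capacity with joint privacy is $Kp(1-p)+O(1)$. With individual privacy it is $Kp_*$.

## VII. Conclusion

For symmetric erasure MACs with $p\le1/2$ and individually hidden choices, malicious behavior and collusion do not reduce the OT capacity region. Hiding the choices jointly changes the best universal factor from $\min\{p,1-p\}$ to $\theta_{2^K}(p)$.

Three questions remain. The first is the exact region with joint privacy for small alphabets. The second is whether a coalition of Bob and some senders reduces the rates for non-homogeneous $W$. The third is the capacity region for non-symmetric $W$ when Bob may speak between channel uses.

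## Appendix A: Proof of Lemma 3

For $w=0$ or $w=N$, take $m=1$ and $r_i=0$, with $\Gamma(z)=\emptyset$ or $\Gamma(z)=\{1\}$ respectively.

Let $0<w<N$. Index the coordinates by the $w$-subsets $T\subseteq\mathcal Z$, and put $\Gamma(z)=\{T:z\in T\}$. These sets are distinct, $m=\binom Nw$, and $a/m=w/N$.

Consider the graded algebra
$$A=F[e_z:z\in\mathcal Z]/(e_z^2:z\in\mathcal Z),$$
which is the exterior algebra in characteristic two. Identify $F^m$ with its degree-$w$ part through the monomials $\prod_{z\in T}e_z$. The formal derivative $\partial_z$ with respect to $e_z$ is well defined on $A$, satisfies the product rule, and has $\partial_z^2=0$. Knowing $u|_{\Gamma(z)}$ is the same as knowing $\partial_zu$.

Fix $i$ and put
$$\alpha=\sum_{z[i]=0}e_z,\qquad\beta=\sum_{z[i]=1}e_z.$$
Extend $\alpha,\beta$ to a basis of the linear forms. Let $A'$ be the subalgebra generated by the other $N-2$ basis elements, with graded parts $A'_d$.

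Every linear form squares to zero. The square-free monomials in the new basis therefore span $A$, and by counting they form a basis. Hence each element of $A$ is uniquely $f_0+\alpha f_1+\beta f_2+\alpha\beta f_3$ with all $f_l\in A'$. Also $\partial_zA'_d\subseteq A'_{d-1}$, because $\partial_z$ sends linear forms to scalars.

Let $r_i=\binom{N-2}{w-1}$ and identify $F^{r_i}$ with $A'_{w-1}$. Draw $\xi$ uniformly from $A'_{w-2}$, where $A'_{-1}=\{0\}$, and set
$$u=E_i(\mu_0,\mu_1)=\alpha\mu_0+\beta\mu_1+\alpha\beta\xi.$$

Suppose that $z[i]=0$, so that $\partial_z\alpha=1$ and $\partial_z\beta=0$. Put $\xi'=\xi+\partial_z\mu_1$. Since $\partial_z\xi'=\partial_z\xi$,
$$\partial_zu=\mu_0+\alpha\,\partial_z\mu_0+\beta\xi'+\alpha\beta\,\partial_z\xi'.$$
Its $A'$-component is $\mu_0$. Its law does not depend on $\mu_1$, because $\xi'$ is uniform for every $\mu_1$. The case $z[i]=1$ is symmetric. Finally,
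$$\frac{r_i}{m}=\binom{N-2}{w-1}\Big/\binom Nw=\frac{w(N-w)}{N(N-1)}.\qquad∎$$

## Appendix B: Proof of Proposition 1

All union bounds below range over polynomially many events. Steps 1–6 do not use the contents of the senders' strings.

### 1. A block binds Bob to one value

In Parts 1 and 2, Bob is corrupted, and either all senders are honest or $W$ is homogeneous. Let Alice-$i$ be honest and active.

In a block of width $\ell$, call a cell *$i$-strong* if $\sum_{t\in\text{cell}}D_{i,t}\ge\ell(\bar D_i-2\delta)$. The block has *$i$-value* $c$ if its $i$-strong cells are exactly those of $\Gamma(c)$. A block has at most one $i$-value, since the design is separating. These notions are fixed by the end of Step 2.

**Claim.** *Except with negligible probability:*

*(i) whenever all cells of $\Gamma(c)$ are $i$-strong, the block has $i$-value $c$, and its other cells have total $\sum_tD_{i,t}\le8\eta\ell/p_*$;*

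*(ii) every opening that Alice-$i$ accepts announces the $i$-value of its block.*

For (i), note that $X_{i,t}$ is independent of the past and of $X_{-i,t}$. If $W$ is homogeneous, the law of $D_{i,t}$ is the same for every value of $X_{-i,t}$. So in either of our two cases, the conditional mean of $D_{i,t}$ given the past equals its honest mean.

By Azuma's inequality, (5) and $\bar D_i\le2$, all blocks satisfy
$$\sum_{t\in\text{block}}D_{i,t}\le p\lambda\bar D_i+\eta\ell\le\ell\,(a\bar D_i+7\eta/p_*),\tag{7}$$
except with negligible probability. Removing $a$ strong cells leaves at most
$$\ell(7\eta/p_*+2a\delta)\le8\eta\ell/p_*<\ell(\bar D_i-2\delta).$$
No further cell is then strong, which proves (i).

For (ii), let $\mathcal F_i$ consist of $Y^n$, $X_{-i}^n$ and the adversary's coins. The other inputs depend on $X_i^n$ only through earlier outputs. Given $\mathcal F_i$, the symbols $X_{i,t}$ are therefore independent, with laws $\rho_t=\rho_{i,t}(\cdot|X_{-i,t},Y_t)$. The cells and the $D_{i,t}$ are functions of $\mathcal F_i$.

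Fix a block. Condition also on Alice-$i$'s inputs outside it and on all other coins. She does not use her inputs in this block before it is opened to her. Hence the conditioning determines whether it is opened to her, and the announced $\hat\rho_t$. The terms of (6) are then independent and bounded, with means
$$\|\rho_t-P_{i,t}\|^2-\|\rho_t-\hat\rho_t\|^2\le D_{i,t}.\tag{8}$$
By Hoeffding's inequality, a cell that is not $i$-strong passes (6) with probability $e^{-\Omega(\ell)}$. Together with (i), this proves (ii).

### 2. Simulation when Bob is corrupted

*Extracting the choices.* Call a group *$i$-valid* if all its blocks have $i$-values and these satisfy $u_{b,j,0}+u_{b,j,1}=c_b$ for all $j$. In this part, $c_b$ and $u_{b,j,\epsilon}$ denote $i$-values.

Suppose that more than $\nu^2$ invalid groups remain at Alice-$i$'s turn in Step 3. She misses all of them with probability at most $(1-1/\nu)^{\nu^2}\le e^{-\nu}$. If she selects one, she rejects by the Claim.

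Next suppose that two surviving valid groups have $c_b+d_b\ne c_{b'}+d_{b'}$. In a valid group,
$$\sum_{\epsilon}(u_{b,j,\epsilon}+d_{b,j,\epsilon})=c_b+d_b\qquad\text{for every }j.$$
So for each $j$, at least one value of $\epsilon_j$ makes her check in Step 6 fail on the pair $b,b'$. By the Claim, she accepts with probability at most $2^{-\nu}$ plus a negligible term.

Consequently, except with negligible probability, the following holds whenever Step 7 is reached:

(∗) For each honest active $i$, at most $\nu^2$ surviving groups are not $i$-valid, and the others share one value $z^{(i)}$ of $c_b+d_b$.

The simulator runs the channel and the honest senders through Step 6, so it knows all $i$-values. It requests Alice-$i$'s string with index $v_i=z^{(i)}[i]$, taking any swap into account. It performs Step 7 with her other string replaced by zero. If (∗) fails, it chooses $v_i=0$.

*Replacing keys.* Modify both the real and the simulated experiment as follows. For each honest active $i$, and each main block in Step 4 that has an $i$-value $c_b$, replace her keys outside $\Gamma(c_b)$ by fresh uniform elements. We show that each single replacement has negligible effect.

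Let $\Xi$ list the values of all blocks with respect to all honest active senders, recording also where no value exists. It has $O(\nu^4)$ bits and is fixed before the hash functions are drawn.

Fix one affected cell, of size $\ell=s\nu^5$. Condition on $\mathcal F_i$, the coins used in Step 3, and Alice-$i$'s inputs outside the cell. Her inputs in the cell are still independent with laws $\rho_t$. Outside a negligible event determined by $\mathcal F_i$, part (i) of the Claim gives
$$\sum_{t\in\text{cell}}\|\rho_t-P_{i,t}\|^2\le8\eta\ell/p_*.$$
Markov's inequality and uniform continuity of entropy then give
$$\sum_{t\in\text{cell}}H(\rho_t)\ge\ell(H_i-\omega(\eta)).$$
Here $\omega(\eta)\to0$ as $\eta\to0$, and the function $\omega$ depends only on $p$ and the alphabets. Set $\gamma=\omega(\eta)+3\eta$.

The key, the syndrome and $\Xi$ have total length
$$\ell(H_i+\eta-\gamma)+O(\nu^4)\le\ell(H_i-\omega(\eta)-\eta)$$
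for large $\nu$. By Lemma 2, the key is negligibly close to uniform given the syndrome, the hash function and $\Xi$. The rest of either experiment depends on her inputs in this cell only through these variables and the key. This includes the other replacements, the bits $v_i$ and the event (∗). Each replacement therefore has negligible effect.

*Comparing the modified experiments.* The coordinates published outside $\Gamma(c_b)$ are now uniform. By Definition 4, the pad $\mu_{i,b,1+c_b[i]}$ is uniform and independent of $\Xi$, the other pads and the adversary's view, until it is used.

In a surviving valid group, its only use is to mask $f_{i,1+v_i,b}$. Under (∗), the adversary thus sees at most $\nu^2$ symbols of the encoding of $M_{i,1+v_i}$, at positions fixed before the encoding is drawn. These symbols are independent of the string. The two modified experiments coincide under (∗), so the simulation error is negligible.

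### 3. Simulation when Bob is honest

Here $W$ is arbitrary, and any set of senders is corrupted.

*The senders' joint view is independent of $Z^*$.* Bob is silent in Step 1, so the erasure pattern is independent of $(X^n,\tilde Y^n)$ and of the senders' coins. Whether loading succeeds does not depend on the loaded value. Given success, exchangeability within residue classes makes the cells a uniformly random family of the prescribed shape, for every loaded value. We may therefore draw the cells first and let Bob read $\tilde Y$ on the cells selected by his value.

Bob's messages in Steps 3 and 5 involve only discarded groups. At the start of Step 6, the surviving $c_b$ and $u_{b,j,0}$ are thus uniform and independent of $\tilde Y^n$ and of all senders' views. The announcements $d_b,d_{b,j,0}$ are consequently uniform, whatever $Z^*$ and the $\zeta_{j,0}$ are.

The opened values equal $d_{b,j,\epsilon_j}+\zeta_{j,\epsilon_j}$. Only one share $\zeta_{j,\epsilon_j}$ is used for each $j$, and it is uniform given the past. Hence the law of all senders' views does not depend on $Z^*$. For $L=1$, this statement is for fixed differences $Z_i+Z_1$.

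*The adversary's view hides the honest strings.* Fix the selections in Steps 3 and 5. An honest sender's inputs in a cell of a surviving main block affect the view only through their syndrome and key. By Lemma 2, all these keys may be replaced by uniform ones at negligible cost. Both pads are then hidden, and her message in Step 7 is uniform.

*Extracting the corrupted strings.* Let $\mathcal V$ be the adversary's view after Step 4. The corrupted channel inputs depend only on its coins. Each honest message about a remaining group depends only on that group's data. Given $\mathcal V$, the remaining groups are therefore independent.

For honest $i$, put $\mu^*_{i,b,v}=\mu_{i,b,v}$. For corrupted $i$, let $(\mu^*_{i,b,0},\mu^*_{i,b,1})$ be a function of $\mathcal V$ that maximizes
$$\psi_{i,b}=\Pr\big[\hat\mu_{i,b}=\mu^*_{i,b,c_b[i]}\,\big|\,\mathcal V\big].$$
For honest $i$, define $\psi_{i,b}$ by the same formula.

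Let $\mathcal B_i$ be the set of groups remaining at turn $i$ of Step 5. Earlier turns reveal nothing about them. For a given sample, Alice-$i$ passes with probability at most the product of $\psi_{i,b}$ over the sample. By Maclaurin's inequality, the average of this product over samples is at most
$$\Big(\frac1{|\mathcal B_i|}\sum_{b\in\mathcal B_i}\psi_{i,b}\Big)^{\nu^2}.$$

If $\sum_{b\in\mathcal B_i}(1-\psi_{i,b})>\nu^2$, she therefore passes with probability at most $e^{-\nu}$. Otherwise, by the Chernoff bound, at most $2\nu^2$ groups of $\mathcal B_i$ have $\hat\mu_{i,b}\ne\mu^*_{i,b,c_b[i]}$, except with negligible probability.

Define the words
$$\mathbf w_{i,v}=\big(g_{i,v,b}+\mu^*_{i,b,v+d_b[i]}\big)_b,\qquad v=0,1.$$
Up to negligible probability, either the protocol aborts or Bob's word for sender $i$ is within distance $2\nu^2$ of $\mathbf w_{i,Z^*[i]}$. For honest $i$, the latter is the correct codeword. Since $\tau\ge2\nu^2$, Bob recovers her string.

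For corrupted $i$, the distances of these two words from the code differ by at most $2\nu^2$. The independent radius $\tau$ separates the two distances with probability $O(1/\nu)$. If both distances exceed $\tau$, both words decode to zero. If neither does, their nearest codewords are within $2\tau+2\nu^2\le3\tau_0$ of each other and so are equal. Thus, unless the protocol aborts,
$$\hat M_i=\mathrm{Dec}_\tau(\mathbf w_{i,Z^*[i]})$$
except with probability $O(1/\nu)$.

*The simulator.* It runs the protocol with dummy honest inputs, using the given differences when $L=1$. It makes Bob abort if the transcript aborts. Otherwise it submits $\mathrm{Dec}_\tau(\mathbf w_{i,0})$ and $\mathrm{Dec}_\tau(\mathbf w_{i,1})$ for each corrupted $i$, undoing any swap.

These actions depend only on the adversary's view and $\tau$. The joint law of the view and $\tau$ changes negligibly when the dummy inputs are replaced by the true ones. With the true inputs, the resulting ideal output equals the real output except with probability $O(1/\nu)$. The simulation error is therefore $O(1/\nu)$.

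### 4. Honest executions and rates

By (5), the expected numbers of unerased and of erased positions in each residue class of a block exceed the required numbers by at least $\eta\ell/s$. Loading therefore fails with negligible probability.

In an honest opening, $\hat\rho_t=\rho_t$. By (8), the left side of (6) has mean $\ell\bar D_i$, so the opening is rejected with negligible probability.

The syndrome rates satisfy
$$\sum_{i\in S}(H_i-R_i+\eta)>H(X_S|X_{S^c},\tilde Y,Q)$$
for all nonempty $S$. Lemma 1 thus applies to periods of $s$ symbols. This proves (1).

In an honest execution, the $i$-values equal the loaded values except with negligible probability, so Part 2 extracts the true choices. Its error is negligible and the strings have length polynomial in $\nu$. Continuity of conditional entropy gives (2).

Part 3 gives (3b) for $L=K$. It gives (3a) for $L=1$, because each $Z_i$ is independent of the vector of differences.

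Finally, $k_i=(B-3\tau_0-\nu^2)\,r_i\log|F_i|$, and the auxiliary blocks occupy a vanishing fraction of the channel uses. Hence
$$\frac{k_i}{n}\to\frac{(1-3\eta)\,r_i\,(R_i-\gamma)}{m+2\eta/p_*}.$$
By (5), this tends to $\theta^{(i)}R_i$ as $\eta\to0$. ∎

## Appendix C: Proof of Theorem 2

Achievability follows from Theorem 1, and Bob is silent during the channel uses of Protocol 1. It remains to bound $\mathcal C^{\rm hbc}_{\rm ind}$, which contains all the other regions.

For any protocol, the law of the views factors on tuples with a common transcript:
$$P(u_1,\dots,u_K,v)=\phi_0(v)\prod_i\phi_i(u_i)\prod_tW_p(y_t|x_t).\tag{9}$$
Each factor $\phi$ contains the law of one party's inputs and coins, and the indicator that its messages and channel inputs follow the protocol.

By (2), $H(M_{iv}|\mathbf C,Z_i=\bar v)\ge k_i-o(n)$. By (3a), the laws of $U_i$ given $Z_i=0$ and given $Z_i=1$ are $o(1)$-close. The same bound therefore holds given $Z_i=v$. With Fano's inequality,
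$$I(U_i;V|\mathbf C)\ge I(M_{iZ_i};\hat M_i|\mathbf C,Z_i)\ge k_i-o(n).\tag{10}$$

Fix $S\subseteq[K]$ and put $V'=(V,U_{S^c})$. Let $\mathbf C_t$ be the transcript before channel use $t$. Define $P'$ by running the same protocol with the $t$th channel replaced by $P_{Y_t|X_{S^c,t},\mathbf C_t}$.

By the factorization (9) for $P'$, the views $U_i$, $i\in S$, and $V'$ are mutually independent given $\mathbf C$ under $P'$. Among laws with this property, the divergence from $P$ is minimized by using the conditional marginals of $P$. Thus
$$
\begin{aligned}
p\sum_tI(X_{S,t};\tilde Y_t|X_{S^c,t},\mathbf C_t)&=D(P\|P')\\
&\ge\sum_{i\in S}H(U_i|\mathbf C)-H(U_S|V')\\
&\ge\sum_{i\in S}I(U_i;V|\mathbf C)\\
&\ge\sum_{i\in S}k_i-o(n).
\end{aligned}\tag{11}
$$

Suppose that $W$ is symmetric. The quantity $I(X_S;\tilde Y|X_{S^c})$ is concave in the joint input law and invariant under translations. It is therefore maximized by the uniform law, for all $S$ at once. That law is a product, so (11) gives $R\in p\,\mathcal C(W)$.

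Suppose instead that Bob is silent until the last channel use. Then the inputs at time $t$ are independent given $\mathbf C_t$. Taking $Q=(t,\mathbf C_t)$ with $t$ uniform in (11) again gives $R\in p\,\mathcal C(W)$. ∎

## Appendix D: Proof of Theorem 3

### 1. Achievability

The identity channel is symmetric, with $\mathcal C(W)=[0,\log q]^K$. Theorem 1 gives the lower bounds in (a) and (b). It also gives the lower bound in (c) when $p_*\le1/4$, since $\mathcal P(p)$ is then a square.

For $p_*>1/4$, the maximal vertices of $\mathcal P(p)$ are
$$(\theta_4(p),\theta_4(p)),\qquad(p_*,\tfrac12-p_*),\qquad(\tfrac12-p_*,p_*).$$
There is a design with profile $(\frac12;\frac12,0)$: take $E_1(\mu_0,\mu_1)=(\mu_0,\mu_1)$, and let $\Gamma(z)$ select the coordinate $z[1]$. Give it weight $4p_*-1$. Give weight $2-4p_*$ to the design of Lemma 3 with $w=1$ if $p\le1/2$, or with $w=3$ otherwise. The resulting profile is $(p;p_*,\frac12-p_*)$. The third vertex is obtained symmetrically.

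Proposition 1 applies to every convex combination that gives the first vertex positive weight. Taking the closure and lowering rates yields $(\log q)\mathcal P(p)$.

### 2. Converse for (a)

Let $P_z$ be the law of an execution given $Z=z$. Conditions (1) and (2) hold under each $P_z$. Let $G$ be the set of unerased positions. From (9) we read off two facts:

- $U_i-(X_i^n,\mathbf C)-V$ is a Markov chain.
- Given $V$, the views $U_i$ are independent, and the law of $U_i$ depends only on $(\mathbf C,G,X_i^n|_G)$.

The first fact and (1) give $H(M_{iv}|X_i^n,\mathbf C,Z_i=v)=o(n)$. By (3a), the same holds given $Z_i=\bar v$. Combining this with (2), under every $P_z$,
$$k_i-o(n)\le H(X_i^n|V)\le(1-p)n\log q.\tag{12}$$
Inequality (11) holds for all $p$ and gives $R_i\le p\log q$. This proves (a).

### 3. Converses for (b) and (c)

Assume (3b) and let $N=2^K$. The laws of $U$ under the $P_z$ are $o(1)$-close. We can therefore couple executions $(U^z,V^z)\sim P_z$ so that all $U^z$ coincide with probability $1-o(1)$. Let $G^z$ be the unerased set in execution $z$, and put
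$$\Delta(z,z')=\frac1n\,\mathbb E\,|G^z\setminus G^{z'}|.$$

Let $w_t$ count the $z$ with $t\in G^z$. Then $\mathbb Ew_t=Np$. By double counting and the concavity of $\theta_N$,
$$\frac1{N(N-1)}\sum_{z\ne z'}\Delta(z,z')=\frac1n\sum_t\mathbb E\,\frac{w_t(N-w_t)}{N(N-1)}\le\theta_N(p).\tag{13}$$

Fix $z\ne z'$ and a nonempty set $S\subseteq\{i:z_i\ne z'_i\}$. By the second fact above, the best estimate of $M_{iz_i}$ from $V^z$ is a function of the transcript, $G^z$ and $X_i^n|_{G^z}$. By (1), its error probability is $o(1)$.

Under the coupling, the strings $(M_{iz_i})_{i\in S}$ of execution $z'$ can thus be recovered with error $o(1)$ from three things: the view $V^{z'}$, the set $G^z$, and the inputs of the senders in $S$ on $G^z\setminus G^{z'}$. These strings are unchosen in execution $z'$. Since $H(G^z)=nh(p)$, condition (2) and Fano's inequality give
$$\frac1n\sum_{i\in S}k_i\le h(p)+|S|\,\Delta(z,z')\log q+o(1).\tag{14}$$

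For (b), take $S=\{i:z_i\ne z_i'\}$, divide (14) by $|S|$, and average over ordered pairs $z\ne z'$. The set $S$ is then uniform among the nonempty subsets of $[K]$, and
$$\mathbb E\frac1{|S|}\le\frac2{2^K-1}\sum_{l=1}^K\frac1{l+1}\binom Kl\le\frac4{K+1}.$$
By symmetry and (13),
$$\frac1K\sum_iR_i\le\theta_N(p)\log q+\frac{4h(p)}{K+1}.$$
This proves (b).

For (c), take $S=\{1\}$ when $z_1\ne z_1'$ and $S=\{2\}$ otherwise. Averaging (14) gives
$$2R_1+R_2\le3\theta_4(p)\log q+3h(p).$$
The same holds with the senders exchanged. Put $R_i'=\max\{R_i-h(p),0\}$. If both $R_i'$ are positive, these two inequalities and (a) place $R'$ in $(\log q)\mathcal P(p)$. If one is zero, the same conclusion follows from (a) and $2p_*\le3\theta_4(p)$.

### 4. Converse for (d)

Let $J=X_1^n+X_2^n\in\mathbb Z_q^n$. Bob knows $J$ on $G$. Under $P_z$,
$$(1-p)n\log q\ge H(J|V)\ge I(J;M_{2\bar z_2}|V)+H(J|V,U_2).$$
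By (1) and (2), the first term on the right is at least
$$k_2-H(M_{2\bar z_2}|M_{1z_1},J,\mathbf C)-o(n).$$
By conditional independence of the senders, the second term equals $H(X_1^n|V)$. This is at least $k_1-o(n)$ by (12).

The strings, $J$ and $\mathbf C$ are functions of $U$. By (3b), their conditional entropies depend on $z$ only through $o(n)$ terms. Taking $z=(0,1)$ above and passing to $P_{(0,0)}$ gives
$$H(M_{20}|M_{10},J,\mathbf C)\ge k_1+k_2-(1-p)n\log q-o(n).$$
The same bound holds for $H(M_{10}|M_{20},J,\mathbf C)$. Hence, under $P_{(0,0)}$,
$$H(M_{10},M_{20}|J,\mathbf C)\ge2\big(k_1+k_2-(1-p)n\log q\big)-o(n).\tag{15}$$

Now let $P'$ be the execution with $Z=(0,0)$ in which each unerased output is uniform among the $q$ pairs with sum $J_t$. Then $D(P_{(0,0)}\|P')=pn\log q$. By the factorization (9), $U$ and $V$ are independent given $(J,\mathbf C)$ under $P'$. With Fano's inequality, under $P_{(0,0)}$,
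$$H(M_{10},M_{20}|J,\mathbf C)\le I(U;V|J,\mathbf C)+o(n)\le pn\log q+o(n).$$
Together with (15), this gives $R_1+R_2\le(1-p/2)\log q$. ∎
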